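# Fair Diversity Maximization by Augmenting and Carving

Claude

*Autonomous unpublished manuscript*

**Abstract.** In fair max-min diversification we are given $n$ points of a metric space, each with one of $m$ colors. We must choose $k$ points that are as far apart as possible, subject to a lower and an upper bound on each color. For $k\le m$, Adriaens and Tatti obtained the approximation ratio $\sqrt{\log m}/(3m)$ in randomized polynomial time by combining pruning, a padded decomposition and a maximum flow. We give a short proof of this guarantee that needs only the flow. Our algorithm builds the flow one unit at a time, and after each augmentation it cuts out a ball of random radius around the point that has just received flow. Only $k$ balls are cut, and each endangers at most one point of an optimal solution. The same argument gives the better ratio $\log m/(3m)$ within the same time bound.

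## 1 Introduction

Many tasks in summarization, recommendation and facility location call for a small set of mutually dissimilar items. In a metric space, a standard model is *max-min diversification* (MMD), which scores a set by the distance between its two closest points. When the items come from several groups, or *colors*, one may also want to control how often each group is chosen. Wang et al. [14] formulated this as follows.

**Problem 1 (Fair Max-Min Diversification, FMMD).** The input is an $n$-point metric space $(V,d)$, a partition of $V$ into nonempty colors $V_1,\dots,V_m$, an integer $k\ge2$, and integers $0\le \ell_i\le u_i$ for $i\in[m]$. Call $S\subseteq V$ *fair* if $|S|=k$ and $\ell_i\le|S\cap V_i|\le u_i$ for every $i$. Find a fair set maximizing
$$\operatorname{div}(S)=\min\{d(x,y): x,y\in S,\ x\neq y\}.$$

We assume that a fair set exists and write $\mathrm{OPT}$ for the optimal score. Logarithms are to base 2, and evaluating a distance takes unit time.

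**Results.** The main theorem of Adriaens and Tatti [2, Theorem 1] concerns the case of few representatives, $k\le m$. It gives the ratio $\sqrt{\log m}/(3m)$ in randomized polynomial time, by an algorithm called BREACH. We prove this guarantee, with a better ratio, by replacing BREACH with a simpler algorithm.

**Theorem 1.** *There is a randomized algorithm that, given an FMMD instance with $k\le m$ and an integer $T\ge1$, runs in time polynomial in $n$ and $T$ and with probability at least $1-e^{-T}$ returns a fair set $S$ with*
$$\operatorname{div}(S)\ \ge\ \frac{\log m}{3m}\,\mathrm{OPT}\ \ge\ \frac{\sqrt{\log m}}{3m}\,\mathrm{OPT}.$$

Both algorithms try a range of guesses for $\mathrm{OPT}$. Ours spends $O(Tm^2kn)$ time per guess, which is within the bound $O(Tm^2n^2)$ of [2]. Table 1 compares the known guarantees.

*Table 1: Approximation ratios for FMMD. A dagger marks results stated for exact quotas, $\ell_i=u_i$. An asterisk marks those that assume $k\le m$.*

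| Paper | Ratio | Running time |
|---|---|---|
| [12]† | $1/(3m-1)$ | polynomial |
| [1]† | $1/(m+1)$ | polynomial |
| [11]† | $1/4$ | $2^{O(k)}\operatorname{poly}(n)$ |
| [3]† | $1/4$ | polynomial for constant $m$ |
| [10] | $1/6$ | $2^{2^{O(m^2)}}\operatorname{poly}(n)$ |
| [2]\* | $\sqrt{\log m}/(3m)$ | $O(Tm^2n^2)$ per guess |
| **Theorem 1**\* | $\log m/(3m)$ | $O(Tm^2kn)$ per guess |
| **Proposition 3** | $1/(2L)$, for any integer $L\ge2$ | $O(T4^{k/L}kn)$ per guess |

**Techniques.** Like [1, 2, 12], we form well-separated clusters and let a flow choose at most one point from each. Separating the clusters requires deleting points, and the difficulty is to avoid deleting those of an optimal solution.

BREACH clusters the whole pruned space before it computes any flow, so an optimal point may be threatened by many clusters. Most of the analysis in [2] serves to control this. The pruning ensures that small balls have at most $m$ points. The shortest-path metric of a threshold graph is then decomposed by a Calinescu–Karloff–Rabani partition [5]. The padding lemma for such partitions bounds the risk to one point through a ratio of ball sizes, and these risks are finally combined over the optimal solution.

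We form a cluster only when an augmenting path asks for one. A flow of value $k$ takes $k$ augmentations, so there are just $k$ clusters. Each has $L$ possible radii, of which at most one is harmful, and so the success probability is at least $(1-1/L)^k$. No pruning, threshold graph, padding lemma or estimate of ball sizes is needed. The only outside fact we use is that a flow which is not maximum has an augmenting path.

## 2 Related Work

**MMD.** Without colors, a greedy algorithm achieves the ratio $1/2$, and doing better is NP-hard [13].

**Fair MMD.** Moumoulidou et al. [12] introduced the problem with exact quotas, along with the approach of clustering and then computing a flow. Addanki et al. [1] improved their ratio by growing clusters one at a time and discarding the points around each. Their linear program rests on an observation that we also use: an open ball of radius $\mathrm{OPT}/2$ holds at most one optimal point.

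The closest work to ours is that of Adriaens and Tatti [2]. The network in Section 3.1 is theirs. So is the plan of deleting random cluster boundaries and repeating until an optimal solution survives. Our contribution is to let the augmenting paths choose the cluster centers.

Mahabadi et al. [10] and Ansari et al. [3] recently obtained constant ratios by local search. Their time bounds are at least doubly exponential in $m$, so these results do not imply the theorem of [2].

**Independent Transversals.** Mestre et al. [11] round the linear program of [1] by adapting the augmenting procedure behind Haxell's theorem [7]. Their search also picks each new center far from the earlier ones, and among the colors that can help the augmentation. It may drop centers and rebuild them, and its time bound is exponential in $k$. Our clusters are never undone.

**Random Decompositions.** Cutting out balls of random radius is a classical device; see Linial and Saks [9] and Bartal [4]. Choosing one of $L$ disjoint boundaries, so that a given point is hit with probability at most $1/L$, is the shifting idea of Hochbaum and Maass [8].

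## 3 Algorithm

The algorithm has two parameters: a target distance $\delta>0$ and a number of radii $L\ge2$. Section 3.1 expresses fairness as a flow problem, Section 3.2 analyzes a single run, and Section 3.3 sets the parameters.

### 3.1 Encoding fair sets as flows

Consider a family of disjoint subsets of $V$, called *clusters*, which need not cover $V$. A *selection* is a set obtained by taking at most one point from each cluster.

Following [2], we associate a network with the family. It has a source $s$, a sink $t$, a node for each cluster, a node $c_i$ for each color, and one more node $z$. The edges are:

- $s\to D$ with capacity $1$, for each cluster $D$;
- $D\to c_i$ with capacity $1$, for each point $x\in D\cap V_i$; this is *the edge of $x$*, and parallel edges are allowed;
- $c_i\to t$ with capacity $\ell_i$ and $c_i\to z$ with capacity $u_i-\ell_i$, for each color $i$;
- $z\to t$ with capacity $k-\sum_i\ell_i$, which is nonnegative because a fair set exists.

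**Lemma 1.** *If there is a fair selection, then the network has a flow of value $k$. Conversely, in an integral flow of value $k$, the points whose edges carry flow form a fair selection.*

*Proof.* Given a fair selection $S$, send one unit from $s$ through the edge of each point of $S$. From $c_i$, send $\ell_i$ units directly to $t$, and send the other $|S\cap V_i|-\ell_i\le u_i-\ell_i$ units through $z$. In total $z$ passes $k-\sum_i\ell_i$ units, so all capacities are respected.

Conversely, the capacities into $t$ sum to $k$, so a flow of value $k$ saturates them. Hence $c_i$ receives between $\ell_i$ and $u_i$ units. Exactly $k$ point edges carry flow, and at most one of them leaves each cluster. ∎

We use the augmenting path theorem in the following form [6]. If an integral flow in a network with integer capacities is not maximum, then its residual network contains a simple $s$–$t$ path. Pushing one unit along any such path gives an integral flow whose value is larger by one.

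### 3.2 Carving a cluster after each augmentation

Algorithm 1 maintains a set $F$ of *free* points, each of which is a cluster by itself. After round $j$, the clusters are the carved sets $D_1,\dots,D_j$ and the free singletons. The network is always that of the current clusters.

---

**Algorithm 1:** $\mathrm{CARVE}(\delta,L)$, tries to find a fair set with diversity at least $\delta$.

1. Set $F\leftarrow V$, make every point a singleton cluster, and let $f$ be the zero flow.
2. For $j=1,\dots,k$:
   - **Augment.** Find a simple augmenting path for $f$, and stop with failure if there is none. Push one unit along it. Let $\{v_j\}$ be the cluster that follows $s$ on the path.
   - **Carve.** Draw $r_j$ uniformly from $\{0,\delta,\dots,(L-1)\delta\}$ and set
   $$D_j=\{x\in F: d(v_j,x)\le r_j\},\qquad G_j=\{x\in F: r_j<d(v_j,x)<r_j+\delta\}.$$
   Merge the singletons of $D_j$ into one cluster, delete those of $G_j$, and remove $D_j\cup G_j$ from $F$.
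3. Return the set $S$ of points whose edges carry flow.

---

Later augmentations may change which point of $D_j$ carries flow, so the center $v_j$ need not belong to $S$. They never take the flow away from $D_j$, however, and this is why the algorithm is well defined.

**Lemma 2.** *The path in round $j$ goes from $s$ to a free singleton. After the round, $f$ is an integral flow that sends one unit through each of $D_1,\dots,D_j$ and nothing through the free singletons.*

*Proof.* We use induction on $j$, starting from the zero flow. When round $j$ begins, the edges from $s$ to $D_1,\dots,D_{j-1}$ are saturated, so the path first visits a free singleton $\{v_j\}$. The path never returns to $s$, so the flow on every other edge at $s$ is unchanged. In particular, the other free singletons still carry no flow. Deleting some of them, and moving the point edges of others to the node of $\{v_j\}$ to form $D_j$, therefore leaves $f$ a valid flow. ∎

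Any set that the algorithm returns is fair and diverse, whatever radii were drawn.

**Proposition 1.** *If $\mathrm{CARVE}(\delta,L)$ returns $S$, then $S$ is fair and $\operatorname{div}(S)\ge\delta$.*

*Proof.* By Lemmas 1 and 2, $S$ is fair and consists of one point from each of $D_1,\dots,D_k$. Let $x\in D_i$ and $y\in D_j$ with $i<j$. Since $y$ was still free after round $i$,
$$d(x,y)\ge d(v_i,y)-d(v_i,x)\ge (r_i+\delta)-r_i=\delta.\qquad∎$$

It remains to bound the probability of completing all $k$ rounds.

**Proposition 2.** *If $2L\delta\le\mathrm{OPT}$, then $\mathrm{CARVE}(\delta,L)$ returns a set with probability at least $(1-1/L)^k$.*

*Proof.* Fix an optimal solution $O$. For every choice of $r_j$, both $D_j$ and $G_j$ lie in the ball
$$B_j=\{x\in V: d(v_j,x)<L\delta\}.$$
Any two points of $B_j$ are less than $2L\delta\le \mathrm{OPT}$ apart, so $|B_j\cap O|\le1$.

Condition on any outcome of the first $j-1$ rounds in which the algorithm has neither failed nor deleted a point of $O$. Then $O$ is a fair selection from the current clusters, so by Lemma 1 the network has a flow of value $k$. As $f$ has value $j-1<k$, round $j$ finds an augmenting path.

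This path fixes $v_j$, and hence $B_j$, before $r_j$ is drawn. The $L$ possible sets $G_j$ are pairwise disjoint subsets of $B_j$, so at most one of them meets $O$. Thus, with conditional probability at least $1-1/L$, round $j$ is also completed without deleting a point of $O$. Multiplying over the $k$ rounds gives the bound. ∎

The network has $O(n+m)=O(n)$ edges. A round consists of one graph search, at most $n$ distance evaluations and one update of the network. A run therefore takes $O(kn)$ time.

### 3.3 Putting everything together

The value $\mathrm{OPT}$ is one of the at most $\binom n2$ distances between distinct points. For each such distance $\tau$, we make $\lceil T4^{k/L}\rceil$ independent runs of $\mathrm{CARVE}(\tau/(2L),L)$. We output the most diverse set returned by any run.

**Proposition 3.** *For every FMMD instance and all integers $L\ge2$ and $T\geq 1$, this procedure outputs a fair set with diversity at least $\mathrm{OPT}/(2L)$ with probability at least $1-e^{-T}$. It takes $O(T4^{k/L}kn)$ time per guess $\tau$.*

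*Proof.* The convex function $4^{-x}$ agrees with $1-x$ at $x=0$ and $x=1/2$, so $1-1/L\ge4^{-1/L}$. By Proposition 2, each run with $\tau=\mathrm{OPT}$ returns a set with probability at least $p=4^{-k/L}$. The probability that all these runs fail is at most $(1-p)^{T/p}\le e^{-T}$. By Proposition 1, every returned set is fair, and one returned for $\tau=\mathrm{OPT}$ has diversity at least $\mathrm{OPT}/(2L)$. Each run, including the evaluation of its output, costs $O(kn)$. ∎

*Proof of Theorem 1.* We have $m\ge k\ge2$. Let $x=m/\log m$ and $L=\lceil x\rceil$. Since $x\ge e\ln 2>4/3$, we have $2\le L\le 3x/2$. Together with $k\le m$, this gives
$$\frac1{2L}\ge\frac{\log m}{3m}\qquad\text{and}\qquad 4^{k/L}\le4^{\log m}=m^2 .$$
Proposition 3 now yields the ratio $\log m/(3m)$ in $O(Tm^2kn)$ time for each of at most $\binom n2$ guesses. Finally, $\log m\ge\sqrt{\log m}$ because $m\ge2$. ∎

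Proposition 2 applies to every guess $\tau\le\mathrm{OPT}$. As in [1, 2], one can therefore use a geometric grid of $O(\epsilon^{-1}\log\rho+1)$ guesses and lose a factor $1+\epsilon$. Here $0<\epsilon\le1$, and $\rho$ is the largest distance divided by the smallest positive one.

**The $k>m$ regime.** The proof of Theorem 1 uses $m$ only as an upper bound on $k$. For arbitrary instances it therefore gives the ratio $\log m'/(3m')$ with $m'=\max(k,m)$, where [2] has $\sqrt{\log m'}/(3m')$.

**Other choices of $L$.** Taking $L=\max(2,\lceil k/\log n\rceil)$ keeps $4^{k/L}\le n^2$. This gives the ratio $\Omega(\min(1,(\log n)/k))$ in polynomial time for any number of colors. Taking $L=2$ gives the ratio $1/4$ in $O(T2^kkn)$ time per guess. This is a randomized counterpart, allowing lower and upper bounds, of the deterministic approximation of Mestre et al. [11].

## 4 Conclusions

We gave an elementary proof of the approximation guarantee of Adriaens and Tatti for FMMD, and improved its ratio by a factor of $\sqrt{\log m}$. Both gains come from creating the clusters during the flow computation, which limits their number to $k$. We do not know whether a constant ratio can be achieved in polynomial time when $k$ and $m$ are both unrestricted.
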